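\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bP}{\bar P}
\newcommand{\bQ}{\bar Q}
\newcommand{\cA}{\mathcal{A}}

\title{Darmois--Skitovich without Independence:\\ Exact Identifiability of Independently Modulated Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independently modulated component analysis (IMCA) allows latent components to be arbitrarily dependent, provided that an auxiliary variable modulates them separately. We determine exactly when such components are identifiable, keeping only the usual rank condition. The mixing and the sufficient statistics need only be measurable. The components may be discrete, continuous or multidimensional, and their number and dimensions are unknown. Irreducible components are identifiable if and only if no shear, which adds a linear function of one component's statistic to another's, produces a second valid model. The proof rests on two new theorems about linear mixtures, which replace independence by a condition on null sets: a Darmois--Skitovich theorem and a Krull--Schmidt theorem. For piecewise analytic features, the criterion becomes a linear system, and the components can be computed from the Jacobians of an unconstrained conditional energy-based model. The criterion then also implies stability: a fit with Hellinger error $\delta$ and bounded total correlation recovers every component with error $O(\delta)$.
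\end{abstract}

\section{Introduction}

A learned feature can be interpreted as a property of the data only if the data determine it. In independent component analysis (ICA), this guarantee comes from the theorem of \citet{darmois} and \citet{skitovich}: mixing independent sources destroys their independence, unless they are Gaussian. The result is an exact description of the identifiable models \citep{comon}. Real factors of variation, however, are seldom independent.

Nonlinear ICA became identifiable once an auxiliary variable was observed, given which the components are independent \citep{tcl,gcl,ivae}. \citet{icebeem} then noticed that much of this independence is not used. In their IMCA model, the latent density contains an arbitrary joint factor, the base measure, which cancels from all likelihood ratios. They proved identifiability for scalar components under smooth mixing, for two classes of sufficient statistics. They also showed that the features of a conditional energy-based model (ICE-BeeM) are unique up to an affine map.

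This raises a basic question. An arbitrary base measure can change the probability of every non-null event, so all that is left of independence is a statement about which events are null. Is this enough to single out the components? And what takes the place of the Gaussian exception?

Our first contribution answers both questions for positive base measures. If a random vector has the null sets of a product measure in two coordinate systems, then either the systems have a common refinement, or the null sets are invariant under an explicit family of translations. This gives a necessary and sufficient condition for identifiability.

Our second contribution treats base measures that may vanish on arbitrary sets, so that even the support need not factorize. We describe all the solutions. The number and dimensions of the irreducible components are always identifiable, and any two solutions are connected by a chain of shears. Neither of these two results assumes smoothness or moments, and both apply to every ICE-BeeM density.

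Finally, we show how to compute the components from a fitted network, and we prove that they are stable at the optimal rate. We also settle the two cases of scalar IMCA that \citet{icebeem} left open.

\section{Identifiable decompositions of conditional energy-based models}

This section defines the model and states the main results. The proofs are in the Appendix.

\subsection{Model definition}

Let $z=(z_1,\dots,z_n)$ take values in a product of standard Borel spaces. Given an auxiliary variable $y$, IMCA assumes that $z$ has the density
\begin{equation}\label{eq:imca}
p(z|y)=\mu(z)\exp\Big(\sum_{i=1}^n T_i(z_i)^T\lambda_i(y)-\Gamma(y)\Big)
\end{equation}
with respect to a product of $\sigma$-finite measures. Here $\mu\ge0$ is arbitrary, and $T_i$ is a measurable map to $\R^{k_i}$ with $k_i\geq1$. We observe $y$ and a variable $x$ in a standard Borel space. We require that $z$ be a measurable function of $x$, and that the law of $x$ given $z$ not depend on $y$. The main case is $x=h(z)$ with $h$ measurable and injective. With $f_i(x)=T_i(z_i)$ and $g_i=\lambda_i$, the data follow the conditional energy-based model
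\begin{equation}\label{eq:ebm}
p(dx|y)=\exp\Big(\sum_{i=1}^n f_i(x)^Tg_i(y)-\Gamma(y)\Big)\,m(dx).
\end{equation}
All these distributions have the same null sets. We fix a value $y^0$ and regard $f=(f_1,\dots,f_n)$ as a random vector in $\R^k$, $k=\sum_ik_i$, by drawing $x$ from $p(\cdot|y^0)$.

\begin{definition}
A tuple of random vectors is \emph{admissible} if its law is absolutely continuous with respect to the product of its marginal laws. It is \emph{positive} if these two measures have the same null sets.
\end{definition}

The Kullback--Leibler divergence of the joint law from the product of the marginals is the total correlation, $\TC$. Any tuple with finite total correlation is admissible.

The features of \eqref{eq:imca} are admissible, and they are positive if $\mu>0$. Conversely, if the features in \eqref{eq:ebm} are admissible, then $z_i=f_i(x)$ defines a model \eqref{eq:imca} with $T_i$ the identity, and with $\mu>0$ if they are positive. These two properties therefore say exactly what IMCA assumes about the data.

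We call $f$, with its division into components, a \emph{representation} of $p$ if \eqref{eq:ebm} holds and:
\begin{enumerate}[label=(\roman*)]
\item $f$ does not lie almost surely in an affine hyperplane;
\item there are $y^1,\dots,y^k$ for which the vectors $g(y^l)-g(y^0)$ are linearly independent.
\end{enumerate}
Condition (i) removes redundant features, and (ii) is the rank condition of \citet{icebeem}. Together they say that the constants and the coordinates of $f$ span the same $(k+1)$-dimensional space as the constants and the log-likelihood ratios. This gives the known \emph{weak identifiability}: any two representations satisfy
\begin{equation}\label{eq:weak}
\tilde f=Af+c\quad\text{almost surely, with $A$ invertible.}
\end{equation}
Conversely, every such $\tilde f$ is a representation, with $\tilde g=A^{-T}g$.

\subsection{Identifiability}

We study the admissible class and the positive class separately. In either class, merging two components gives another model, so uniqueness can hold only for components that cannot be split.

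\begin{definition}[Irreducibility]
A component is \emph{irreducible} in a class if no invertible linear map turns it into a pair of that class, with both members of dimension at least one. A representation is irreducible if all its components are.
\end{definition}

Every model \eqref{eq:ebm} that depends on $y$ has an irreducible representation in each class. Take a basis of the log-likelihood ratios modulo constants as a single component, and split for as long as possible. In particular, this applies to the whole ICE-BeeM family, which is a universal approximator.

\begin{definition}[Strong identifiability]
An irreducible representation $f$ is \emph{strongly identifiable} in its class if every irreducible representation $\tilde f$ of $p$ in that class has $n$ components and satisfies $\tilde f_{\sigma(i)}=A_if_i+c_i$, for some permutation $\sigma$, invertible matrices $A_i$ and vectors $c_i$.
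\end{definition}

The simplest way to mix components is a \emph{shear}. It replaces one component $f_i$ by $f_i+Bf_j$, where $j\ne i$ and $B$ is a nonzero matrix, and leaves the others unchanged.

\subsubsection{Positive base measures}

For a linear projection $P$, not necessarily orthogonal, write $\bP=I-P$. By \eqref{eq:weak}, comparing two models amounts to comparing projections of a single random vector.

\begin{theorem}[Darmois--Skitovich for null sets]\label{th:ds}
Let $t$ be a random vector in $\R^k$, and let $P,Q$ be projections such that the pairs $(Pt,\bP t)$ and $(Qt,\bQ t)$ are positive. Let $t'$ be an independent copy of $t$. Then, almost surely, translation by the vector
\[
(PQ-QP)(t-t')
\]
preserves the null sets of the law of $t$.
\end{theorem}

Translation invariance of the null sets thus plays the role of Gaussianity. The theorem is false in infinite dimension: two independent standard Gaussian sequences remain independent after a $45^\circ$ rotation, but only square-summable translations preserve their null sets.

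Let $G_i\subset\R^{k_i}$ be the group of translations that preserve the null sets of the law of $f_i$.

\begin{theorem}\label{th:pos}
For an irreducible representation $f$ in the positive class, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $f$ is strongly identifiable in that class;
\item no shear of $f$ is positive;
\item there are no $i\neq j$ and $B\ne0$ such that $B(f_j-f_j')\in G_i$ almost surely, where $f_j'$ is an independent copy of $f_j$.
\end{enumerate}
\end{theorem}

Condition (c) involves only the marginal laws. It holds if all the $G_i$ are trivial. An element of $G_i$ preserves both the support and the set of atoms of $f_i$. So $G_i$ is trivial if $f_i$ is bounded, is non-negative, has the form $(z_i,z_i^2)$, or has a finite nonempty set of atoms. For example, every model \eqref{eq:ebm} with bounded features has exactly one irreducible positive decomposition.

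In the other direction, a single scalar feature with an everywhere positive density on $\R$ destroys identifiability when $n\ge2$. This differs from ICA, which tolerates one Gaussian source.

\subsubsection{Arbitrary base measures}

If $\mu$ may vanish, some combinations of the latent variables never occur, as happens under an unknown selection rule. Boundedness and non-negativity then no longer suffice. The set of solutions still has a simple structure.

\begin{theorem}[Krull--Schmidt for dependent components]\label{th:ks}
Let $f$ be an irreducible representation in the admissible class.
\begin{enumerate}[label=(\alph*)]
\item Every irreducible admissible representation of $p$ has $n$ components, of dimensions $k_1,\dots,k_n$ in some order.
\item These representations are exactly those obtained from $f$ by at most $n(n-1)$ successive shears, each giving an admissible tuple, followed by a permutation and an invertible affine map of each component.
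\item $f$ is strongly identifiable if and only if there are no $i\ne j$ and $B\ne0$ for which the pair $(f_i+Bf_j,\,f_j)$ is admissible.
\end{enumerate}
\end{theorem}

In the identifiable case, every other linear splitting of the features into $n$ blocks has \emph{infinite} total correlation. Minimizing total correlation, the classical ICA criterion, therefore finds the true components whenever their own total correlation is finite, however large it is.

\subsection{Computing the components from a neural network}

Call a random vector $f$ \emph{piecewise analytic} if the probability space has a countable partition such that, on each cell, $f=\varphi(u)$ for a real analytic map $\varphi$ on an open subset of some $\R^d$, $d\ge0$, and a random vector $u$ with a Lebesgue density. This holds for networks with ReLU, LeakyReLU or analytic activations when $x$ has a density. It also holds for \eqref{eq:imca} with Euclidean or discrete latents and analytic $T_i$, whatever the mixing.

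The \emph{tangent space} $\tau$ of $f$ is the range of the Jacobian of $\varphi$ at $u$. Let $\tau_i$ be the tangent space of $f_i$, and define the matrix algebra
\begin{equation}\label{eq:alg}
\cA(f)=\{L\in\R^{k\times k}: L\tau\subset\tau\text{ almost surely}\}.
\end{equation}
Recall that the primary subspaces of a matrix $L$ are the kernels of $\chi(L)^k$, where $\chi$ ranges over the real irreducible factors of its characteristic polynomial.

\begin{theorem}\label{th:jac}
Let $f$ be a piecewise analytic, irreducible representation in the admissible class, and let $\tilde f=Af+c$ be any other representation, with no constraint on its components.
\begin{enumerate}[label=(\alph*)]
\item $f$ is strongly identifiable if and only if, for all $i\ne j$, the only matrix with $B\tau_j\subset\tau_i$ almost surely is $B=0$.
\item In that case, for Lebesgue-almost every $L\in\cA(\tilde f)$, the parts of $\tilde f$ in the primary subspaces of $L$ are $f_1,\dots,f_n$, up to order and invertible affine maps.
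\item If $x$ has a density on a connected open set on which $\tilde f$ is analytic, then imposing the inclusion in \eqref{eq:alg} at $k^2$ independent samples almost surely gives $\cA(\tilde f)$.
\end{enumerate}
\end{theorem}

Given an exact fit, one linear system and one eigendecomposition thus recover the components. Their number, their dimensions and the form of their statistics need not be specified. We give two examples.

\paragraph{Curved statistics}
Suppose that $z\in\R^n$ has a density, and that each $T_i$ is an analytic curve with $k_i\ge2$ that lies in no hyperplane. Such a curve is irreducible, since no proper subspace contains its tangents on a non-null set (see Lemma~\ref{lem:tangent}). If $B\tau_j\subset\tau_i$ almost surely, then for almost every $z_j$ the inclusion holds for a non-null set of $z_i$. This forces $B\tau_j=0$ and then $B=0$. The model is therefore identifiable for every base measure and every measurable mixing. The same argument applies to components with densities on spheres and $T_i(z_i)=z_i$.

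\paragraph{Sparse features}
Suppose that the $f_i$ are scalar, such as ReLU outputs, and call $f_i$ active when $\tau_i\neq0$. An admissible representation of this kind is identifiable exactly when, for every $i\ne j$, there is positive probability that $f_j$ is active while $f_i$ is not. No sparsity penalty is involved.

\subsection{Stability}

A trained model matches the data only approximately, and closeness of two densities gives no control of their derivatives. Our proofs use entropy, which does tolerate such errors. Let $d_H(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2$.

\begin{theorem}\label{th:stab}
Let $f$ be piecewise analytic and strongly identifiable in the admissible class, with $n\ge2$. For all $K<\infty$ and $\eta>0$ there are $C,\delta_0>0$ with the following property. Let $q$ be any model of the form \eqref{eq:ebm} with measurable components $\tilde f_1,\dots,\tilde f_n$ of total dimension $k$. Assume:
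\begin{enumerate}[label=(\roman*)]
\item $\TC(\tilde f_1,\dots,\tilde f_n)\le K$ under $q(\cdot|y^0)$;
\item $d_H\big(p(\cdot|y^l),q(\cdot|y^l)\big)\le\delta$ for $l=0,\dots,k$, where $0<\delta\le\delta_0$.
\end{enumerate}
Then there are a permutation $\sigma$, invertible matrices $A_i$ and vectors $c_i$ such that
\[
\max_i\big\|f_i(x)-A_i\tilde f_{\sigma(i)}(x)-c_i\big\|\le C\delta
\]
with probability at least $1-\eta$ under $p(\cdot|y^0)$.
\end{theorem}

Any rate of conditional density estimation within this class therefore transfers to the components. The order $\delta$ is optimal. For Gaussian latents with $T_i=(z_i,z_i^2)$, rotating two latents by an angle $\delta$ moves the distributions by $O(\delta)$, and a true latent then has conditional standard deviation of order $\delta$ given its rotated version.

\section{Independently modulated component analysis with scalar latents}

We return to the original setting of IMCA. \citet{icebeem} assume that the statistics are strongly exponential, which means affinely independent on every set of positive measure. They also assume that either all $k_i\ge2$, or all the $T_i$ are scalar and non-monotonic. They leave open the mixed case and the case that is not strongly exponential.

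Consider the models \eqref{eq:imca} on $\R^n$, $n\ge2$, with Lebesgue reference measure, in which:
\begin{enumerate}[label=(\roman*)]
\item $\mu>0$, and the rank condition holds;
\item each $T_i$ is locally Lipschitz, and its image lies in no affine hyperplane;
\item $x=h(z)$ for a homeomorphism $h$ from $\R^n$ onto the data space.
\end{enumerate}

\begin{theorem}\label{th:scalar}
Within this family, the data determine the statistics $T_i(z_i)$ up to a permutation and componentwise invertible affine maps if and only if no $T_i$ is a bijection of $\R$ onto $\R$ whose derivative is nonzero almost everywhere.
\end{theorem}

This covers both open cases, as well as LeakyReLU mixing. It even covers monotonic statistics such as $e^z$. The competing models here are more restricted than in Theorem~\ref{th:pos}, and this can matter: the statistic $z^3-z$ is identifiable here, but not when the mixing is only measurable.

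\section{Relation to previous work}

The closest work is that of \citet{icebeem}, to whom the model is due. The step \eqref{eq:weak} is known in many forms \citep{ivae,icebeem,roeder}. \citet{yi} recently unified such likelihood-ratio arguments, while relying on the earlier model-specific arguments to separate the components. Our results characterize that second step.

For independent components, linear mixtures are well understood \citep{comon,forre}. \citet{gutch} proved uniqueness of irreducible independent subspaces up to a Gaussian part, and \citet{courtade} characterized measures that factorize along several subspaces. Those results use exact factorization, which an arbitrary base measure destroys.

Dependent components have been separated through zero restrictions on higher moments \citep{mesters}, through rescalings across domains \citep{xu26}, and through sparsity \citep{xu24}. Our sparse example resembles the support condition of the last of these papers. Nearest to Theorem~\ref{th:pos} is the use of bounded, factorized supports \citep{cruces,wang,ahuja}. That theorem is an exact criterion, allows blocks, and applies even when the support is all of $\R^k$. Theorem~\ref{th:ks} does not require a factorized support at all. Product manifolds have also been factorized by means of their Riemannian metric \citep{pfau,zhang}, which the matrix $A$ in \eqref{eq:weak} does not preserve. \citet{nielsen} showed that close distributions need not have similar representations. This is consistent with Theorem~\ref{th:stab}, whose constants depend on the true model.

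Several of our tools are borrowed. Entropy inequalities for sums and conditionally independent copies come from additive combinatorics \citep{ruzsa,tao}. The proof of Theorem~\ref{th:ks} follows the classical route to the Krull--Schmidt theorem, through Fitting's lemma and an exchange argument \citep{jacobson}. The new point is that both steps preserve admissibility. Splitting an algebra with a random element is standard \citep{murota}, and the use of extrema in Theorem~\ref{th:scalar} goes back to \citet{ivae}.

\section{Conclusion}

The null sets of a product measure are enough to identify components, and shears account for every failure. This gives an exact identifiability theory for IMCA. In the piecewise analytic case it also gives a recovery procedure and a stability bound of optimal order.

We have kept finite-dimensional statistics and the rank condition. Theorem~\ref{th:jac} assumes an exact fit, and the constant in Theorem~\ref{th:stab} comes from a compactness argument. Making that constant explicit remains open.

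\begin{thebibliography}{99}\small
\bibitem[Ahuja et~al.(2023)]{ahuja} K.~Ahuja, D.~Mahajan, Y.~Wang, Y.~Bengio. Interventional causal representation learning. \emph{ICML}, 2023.
\bibitem[Comon(1994)]{comon} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36, 1994.
\bibitem[Courtade(2024)]{courtade} T.~Courtade. Rigid characterizations of probability measures through independence, with applications. arXiv:2403.06615.
\bibitem[Cruces(2010)]{cruces} S.~Cruces. Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter. \emph{IEEE Trans. Signal Processing} 58, 2010.
\bibitem[Darmois(1953)]{darmois} G.~Darmois. Analyse g\'en\'erale des liaisons stochastiques. \emph{Rev. Inst. Int. Statist.} 21, 1953.
\bibitem[Forr\'e(2026)]{forre} P.~Forr\'e. Foundations of independent component analysis. arXiv:2608.13229.
\bibitem[Gray(2011)]{gray} R.~Gray. \emph{Entropy and Information Theory}, 2nd ed. Springer, 2011.
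\bibitem[Gutch and Theis(2012)]{gutch} H.~Gutch, F.~Theis. Uniqueness of linear factorizations into independent subspaces. \emph{J. Multivariate Anal.} 112, 2012.
\bibitem[Hyv\"arinen and Morioka(2016)]{tcl} A.~Hyv\"arinen, H.~Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. \emph{NeurIPS}, 2016.
\bibitem[Hyv\"arinen et~al.(2019)]{gcl} A.~Hyv\"arinen, H.~Sasaki, R.~Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}, 2019.
\bibitem[Jacobson(1989)]{jacobson} N.~Jacobson. \emph{Basic Algebra II}, 2nd ed. Freeman, 1989.
\bibitem[Khemakhem et~al.(2020a)]{ivae} I.~Khemakhem, D.~Kingma, R.~Monti, A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: a unifying framework. \emph{AISTATS}, 2020.
\bibitem[Khemakhem et~al.(2020b)]{icebeem} I.~Khemakhem, R.~Monti, D.~Kingma, A.~Hyv\"arinen. ICE-BeeM: identifiable conditional energy-based deep models based on nonlinear ICA. \emph{NeurIPS}, 2020.
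\bibitem[Mesters and Zwiernik(2022)]{mesters} G.~Mesters, P.~Zwiernik. Non-independent components analysis. arXiv:2206.13668.
\bibitem[Murota et~al.(2010)]{murota} K.~Murota, Y.~Kanno, M.~Kojima, S.~Kojima. A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with application to semidefinite programming. \emph{Japan J. Indust. Appl. Math.} 27, 2010.
\bibitem[Nielsen et~al.(2025)]{nielsen} B.~Nielsen, E.~Marconato, A.~Dittadi, L.~Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. \emph{NeurIPS}, 2025.
\bibitem[Pfau et~al.(2020)]{pfau} D.~Pfau, I.~Higgins, A.~Botev, S.~Racani\`ere. Disentangling by subspace diffusion. \emph{NeurIPS}, 2020.
\bibitem[Posner(1975)]{posner} E.~Posner. Random coding strategies for minimum entropy. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem[Roeder et~al.(2021)]{roeder} G.~Roeder, L.~Metz, D.~Kingma. On linear identifiability of learned representations. \emph{ICML}, 2021.
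\bibitem[Ruzsa(2009)]{ruzsa} I.~Ruzsa. Sumsets and entropy. \emph{Random Structures Algorithms} 34, 2009.
\bibitem[Skitovich(1953)]{skitovich} V.~Skitovich. On a property of the normal distribution. \emph{Dokl. Akad. Nauk SSSR} 89, 1953.
\bibitem[Tao(2010)]{tao} T.~Tao. Sumset and inverse sumset theory for Shannon entropy. \emph{Combin. Probab. Comput.} 19, 2010.
\bibitem[Wang and Jordan(2021)]{wang} Y.~Wang, M.~Jordan. Desiderata for representation learning: a causal perspective. arXiv:2109.03795.
\bibitem[Xu et~al.(2024)]{xu24} D.~Xu, D.~Yao, S.~Lachapelle, P.~Taslakian, J.~von K\"ugelgen, F.~Locatello, S.~Magliacane. A sparsity principle for partially observable causal representation learning. \emph{ICML}, 2024.
\bibitem[Xu et~al.(2026)]{xu26} D.~Xu, L.~Parkkonen, S.~Magliacane, A.~Hyv\"arinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.
\bibitem[Yi et~al.(2026)]{yi} S.~Yi, Y.~Lu, C.~Squires, P.~Ravikumar. Concept modulation models: a unified framework for identifiability and extrapolation. arXiv:2606.18509.
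\bibitem[Zhang et~al.(2020)]{zhang} S.~Zhang, A.~Moscovich, A.~Singer. Product manifold learning. arXiv:2010.09908.
\end{thebibliography}

\appendix
\section*{Appendix}

The Appendix has six parts:
\begin{itemize}[nosep]
\item Section~\ref{app:tools} turns statements about null sets into entropy estimates;
\item Sections~\ref{app:pos} and~\ref{app:ks} treat positive and arbitrary base measures;
\item Sections~\ref{app:jac} and~\ref{app:stab} prove the Jacobian criterion and stability;
\item Section~\ref{app:scalar} treats scalar latents.
\end{itemize}

\medskip
Throughout, $V=\R^k$. When a representation $f$ is given, we write $t=f(x)$ and let $P_i$ be the coordinate projection onto the space $V_i$ of its $i$-th component. A second representation $\tilde f=Af+c$ gives projections $Q_j=A^{-1}\tilde P_jA$, where the $\tilde P_j$ are its own coordinate projections. The vectors $Q_jt$ and $\tilde f_j$ are invertible affine functions of each other. Since $t$ lies in no hyperplane, the two representations agree up to a permutation and componentwise affine maps exactly when $\{Q_j\}=\{P_i\}$. We call a projection $P$ admissible or positive if the pair $(Pt,\bP t)$ is.

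\section{Null sets and entropy}\label{app:tools}

\begin{lemma}\label{lem:null}
\begin{enumerate}[label=(\roman*)]
\item A tuple is admissible if its law is absolutely continuous with respect to some product of $\sigma$-finite measures, and positive if its law is equivalent to one. Each property is preserved by dropping or grouping components, by componentwise measurable maps, and by splitting a component into a tuple with that property.
\item Given a countable partition into events of positive probability, a tuple is admissible if and only if it is admissible conditionally on each event.
\item Let an admissible tuple $t$ have density $\rho$ with respect to the product of its marginals. Conditionally on an event $\Omega$ on which $\rho(t)\le M$, its total correlation is at most $\log(M/\Pr(\Omega))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may take the factors $\nu_i$ to be probability measures. If $\pi\ll\bigotimes\nu_i$, then its marginals satisfy $\pi_i\ll\nu_i$. Moreover, $\pi$ is carried by $\prod_i\{d\pi_i/d\nu_i>0\}$, where $\bigotimes\nu_i$ and $\bigotimes\pi_i$ are equivalent. If $\pi$ is equivalent to $\bigotimes\nu_i$, then each $\pi_i$ is equivalent to $\nu_i$. The remaining claims follow, since images and finite products preserve absolute continuity.

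(ii) Each conditional law is absolutely continuous with respect to the original one. Conversely, if the law on the $r$-th event has marginals $\pi_{i,r}$, then $\bigotimes_i\sum_r2^{-r}\pi_{i,r}$ dominates the original law.

(iii) The conditional law has density at most $M/\Pr(\Omega)$ with respect to a product probability measure. Total correlation is the smallest divergence from such a measure.
\end{proof}

\paragraph{Localization}
Given finitely many admissible tuples, partition the probability space by the integer part of the sum of their norms and densities. On each cell, all the tuples are bounded and have finite total correlation. To show that another tuple is admissible, it suffices by (ii) to show that its total correlation is finite on each cell. We call this step \emph{localizing}.

\paragraph{Quantized entropy}
For a bounded random vector $a$, let $[a]=\lfloor a/\delta\rfloor$, taken coordinatewise in a fixed basis. The symbols $H(a)$, $H(a|b)$ and $I(a;b|c)$ denote the Shannon entropies and informations of the quantized vectors. We write $\lesssim$ and $\doteq$ for inequality and equality up to an additive constant independent of $\delta$. We use three facts.
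\begin{enumerate}[label=(E\arabic*)]
\item If $\|b-La\|\le M\delta$ for a linear map with $\|L\|\le M$, then $H(b|a)$ is bounded in terms of $M$ and the dimensions. Indeed, $[b]$ can take only boundedly many values given $[a]$. Consequently, $H(a|c)\doteq H(a'|c')$ whenever $c$ and $c'$ are linear functions of each other, and so are $(a,c)$ and $(a',c')$.
\item The difference $\sum_iH(t_i)-H(t_1,\dots,t_n)$ is at most $\TC(t_1,\dots,t_n)$, and converges to it as $\delta=2^{-r}\to0$ \citep{gray}. So the total correlation is finite exactly when $\sum_iH(t_i)\lesssim H(t_1,\dots,t_n)$.
\item By the chain rule, $I(a;b\,|\,c,d)\le I(a,c\,;\,b,d)$.
\end{enumerate}

We also use the Fitting decomposition: a linear map of a finite-dimensional space splits it into two invariant subspaces, and is nilpotent on one and invertible on the other.

\section{Positive base measures}\label{app:pos}

\subsection{Proof of Theorem~\ref{th:ds}}

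Let $\alpha$ and $\beta$ be the laws of $Pt$ and $\bP t$. Take independent $a\sim\alpha$ and $b,b'\sim\beta$. By positivity of $P$, the laws of $s=a+b$ and $s'=a+b'$ are equivalent to the law of $t$. Recombine them along $Q$ by setting $u=Qs+\bQ s'$. Let $D$ be the restriction of $\bP Q$ to $\bP V$. Then
\begin{equation}\label{eq:vw}
v:=Pu=a+PQ(b-b'),\qquad w:=\bP u=Db+(I-D)b'.
\end{equation}
The difficulty is that $s$ and $s'$ share $a$, so $u$ might lie in a null set of the law of $t$. We first rule this out.

\paragraph{Step 1: an entropy identity}
Localize the tuples $(a,b,b')$ and $(Qs,\bQ s)$. Make the cells invariant under the exchange of $b$ and $b'$, by adding to the function that defines them its value after this exchange. On each cell, $(a,b)$ and $(a,b')$ then have the same law.

Write $\bP V=W^0\oplus W^1$, with $D$ nilpotent on $W^0$ and invertible on $W^1$, and use superscripts for the corresponding parts of a vector. Since $I-D$ is invertible on $W^0$, the vectors $w^0$ and $b'^0$ determine each other linearly given $b$. The pair $(b^0,b')$ determines $w^0$, and given this pair, $w^1$ and $b^1$ determine each other. Hence
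\begin{align*}
H(w)\doteq H(w^0)+H(w^1|w^0)&\gtrsim H(b'^0|b)+H(b^1|b^0,b')\\
&\doteq H(b'^0)+H(b^1|b^0)\doteq H(b).
\end{align*}
The second line uses $I(b;b')\doteq0$ and then the equality of the laws of $b$ and $b'$. Also, $H(v|b,b')\doteq H(a|b,b')\doteq H(a)$. As $w$ is a linear function of $(b,b')$, we obtain
\begin{equation}\label{eq:chain}
H(a)+H(b)\lesssim H(v|b,b')+H(w)\lesssim H(u)\lesssim H(Qu)+H(\bQ u).
\end{equation}
By symmetry, the last term equals
\[
H(Qs)+H(\bQ s')=H(Qs)+H(\bQ s)\doteq H(s)\doteq H(a)+H(b).
\]
So all the terms of \eqref{eq:chain} agree up to constants.

\paragraph{Step 2: the law of $u$ is dominated}
By Step 1 and (E2), the pair $(Qu,\bQ u)$ has finite total correlation on each cell. It is therefore admissible under the original law. Its marginals are the laws of $Qs$ and $\bQ s'$, which are equivalent to those of $Qt$ and $\bQ t$. Since $Q$ is positive, the law of $u$ is absolutely continuous with respect to that of $t$. In particular, $(v,w)$ is admissible, and the law of $v$ is absolutely continuous with respect to $\alpha$.

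\paragraph{Step 3: individual translations}
Repeat Step 1, now also localizing $(v,w)$, again with symmetric cells. On each cell,
\[
H(v)+H(w)\doteq H(u)\doteq H(v|b,b')+H(w).
\]
Thus $I(v;b,b')\doteq0$, and the pair $(v,(b,b'))$ is admissible under the original law. The conditional law of $v$ given $(b,b')$ is therefore almost surely absolutely continuous with respect to the law of $v$, and so with respect to $\alpha$. By \eqref{eq:vw}, this conditional law is $\alpha$ translated by $PQ(b-b')$. Exchanging $b$ and $b'$ gives the same conclusion for the opposite translation. Hence translation by $PQ\bP(t-t')$ almost surely preserves the null sets of $\alpha$.

The same argument with $\bP$ in place of $P$ shows that $\bP QP(t-t')$ preserves the null sets of $\beta$. The theorem follows, because $PQ-QP=PQ\bP-\bP QP$ and the law of $t$ is equivalent to $\alpha\otimes\beta$. \qed

\subsection{Proof of Theorem~\ref{th:pos}}

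Let $f$ be a positive representation and $Q$ a positive projection. Theorem~\ref{th:ds} with $P=P_i$ gives $\sum_{j\ne i}P_iQP_j(t_j-t_j')\in G_i$ almost surely. By positivity, this remains true when all the $t_j$ and $t_j'$ are drawn independently. Resample one $t_j$ and subtract the two sums. Since $G_i$ is a group,
\begin{equation}\label{eq:pair}
P_iQP_j(t_j-t_j')\in G_i\quad\text{almost surely, for all }i\ne j.
\end{equation}
This does not use irreducibility.

\emph{(c) implies (a).} Let $Q$ be the projection of a component of another irreducible positive representation. By \eqref{eq:pair} and (c), $Q$ is block diagonal. The pair $(QP_it,\bQ P_it)=(P_iQt,P_i\bQ t)$ is positive by Lemma~\ref{lem:null}. As $t_i$ is irreducible, $Q$ is either zero or the identity on $V_i$. So $Q$ is a sum of some of the $P_i$. As $Qt$ is irreducible, this sum has one term.

\emph{(b) is equivalent to (c).} Only null sets matter, so we may take the $t_l$ to be independent. Given the other components, $t_i+Bt_j$ has the law of $t_i$ translated by $Bt_j$. The sheared tuple is positive exactly when almost all of these conditional laws are equivalent to one fixed measure. By Fubini's theorem, this means that $B(t_j-t_j')\in G_i$ almost surely.

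\emph{(a) implies (b).} After a positive shear, the new component has the null sets of a translate of $t_i$, by the previous paragraph. It is therefore irreducible. The sheared representation is thus irreducible and positive, and its projections differ from the $P_i$ because $B\ne0$. \qed

\section{Arbitrary base measures}\label{app:ks}

\subsection{Lemmas}

The first lemma is the main step.

\begin{lemma}\label{lem:fitting}
Let $P$ and $Q$ be admissible projections, and suppose that $Pt$ is irreducible as a random vector in $PV$. Then $PQP$ is either nilpotent or invertible on $PV$.
\end{lemma}

\begin{proof}
\emph{Step 1: linear algebra.} Let $S=P+Q-I$. Then $SP=QS=QP$ and $SQ=PS=PQ$. So $S^2$ commutes with $P$ and $Q$, and
\[
S^2P=PQP,\qquad S^2Q=QPQ.
\]
Let $V=V^+\oplus V^-$ be the Fitting decomposition of $S$, so that $V^+=S^{2k}V$ and $V^-=\ker S^{2k}$. Both parts are invariant under $P$ and $Q$. Write $t=e+t^-$ accordingly. We will show that $(e,t^-)$ is admissible.

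Since $S^2$ is invertible on $V^+$, the map $Q$ is injective on $PV^+$ and the map $P$ is injective on $QV^+$. Each of the pairs $(Qe,\bP e)$ and $(Pe,\bQ e)$ therefore determines $e$ linearly.

The subspaces $S^rV^-$ are invariant under $P$ and $Q$, and they decrease to zero. On their successive quotients $S=0$, that is, $Q=I-P$. Splitting each quotient into the range and kernel of $P$ gives a chain of invariant subspaces
\[
V^-=N_0\supset N_1\supset\dots\supset N_m=0
\]
such that $(P,Q)$ acts on each $N_r/N_{r+1}$ as $(I,0)$ or as $(0,I)$. Let $w_r$ be the image of $t^-$ in $V^-/N_r$. The projections act on this quotient. The vectors $Pe$ and $Pw_r$ are linear functions of $Pt$, and likewise for $\bP$, $Q$ and $\bQ$.

\emph{Step 2: two formulas for $H(e|w_r)$.} Localize $(Pt,\bP t)$ and $(Qt,\bQ t)$. By (E1) and (E3),
\[
I(Pe;\bP e\,|\,w_r)\lesssim I(Pe,Pw_r\,;\,\bP e,\bP w_r)\doteq0,
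\]
and the same holds for $Q$. The sum of the four entropies of $Pe,\bP e,Qe,\bQ e$ given $w_r$ is thus $2H(e|w_r)$, up to a constant. By Step 1, each of the two sums in \eqref{eq:two} below is at least $H(e|w_r)$, up to a constant. Since together they make up these four entropies,
\begin{equation}\label{eq:two}
H(e|w_r)\doteq H(Qe|w_r)+H(\bP e|w_r)\doteq H(Pe|w_r)+H(\bQ e|w_r).
\end{equation}

\emph{Step 3: descending the chain.} Suppose that $(P,Q)=(I,0)$ on $N_r/N_{r+1}$. Then each of $(w_r,Pw_{r+1})$ and $(w_r,\bQ w_{r+1})$ is an injective linear function of $w_{r+1}$. Using (E3),
\begin{align*}
H(\bP e|w_r)-H(\bP e|w_{r+1})&\doteq I(\bP e\,;Pw_{r+1}\,|\,\bP w_r,Pw_r)\doteq0,\\
H(Qe|w_r)-H(Qe|w_{r+1})&\doteq I(Qe\,;\bQ w_{r+1}\,|\,Qw_r,\bQ w_r)\doteq0.
\end{align*}
The first formula in \eqref{eq:two} gives $H(e|w_r)\doteq H(e|w_{r+1})$. If instead $(P,Q)=(0,I)$, exchange $P$ and $Q$ and use the second formula. As $w_0=0$ and $w_m=t^-$, we conclude that $I(e;t^-)\doteq0$ on each cell. So $(e,t^-)$ is admissible.

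It follows that $(Pe,Pt^-)$ is admissible. This pair splits $Pt$ along $PV=PV^+\oplus PV^-$, so one of the two summands is zero. On $PV$ we have $PQP=S^2$, which is invertible on the first summand and nilpotent on the second.
\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $P$ and $Q$ be admissible projections with $Pt$ and $Qt$ irreducible and $\tr(PQ)\ne0$. Then $Q$ maps $PV$ isomorphically onto $QV$, and the pair $(Qt,\bP t)$ is admissible.
\end{lemma}

\begin{proof}
Both $PQP$ and $QPQ$ have nonzero trace, so neither is nilpotent. By Lemma~\ref{lem:fitting}, the maps $Q:PV\to QV$ and $P:QV\to PV$ are injective, and hence bijective. Each of $(Qt,\bP t)$ and $(Pt,\bQ t)$ therefore determines $t$ linearly. After localizing, $H(Qt)\doteq H(t)-H(\bQ t)\lesssim H(Pt)$. Thus
\[
H(Qt)+H(\bP t)\lesssim H(Pt)+H(\bP t)\doteq H(t)\doteq H(Qt,\bP t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:partial}
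Suppose that an admissible tuple $t$ remains admissible when $t_i$ is replaced by $c=t_i+\sum_{j\ne i}E_jt_j$. Then it remains admissible when $t_i$ is replaced by $c_J=t_i+\sum_{j\in J}E_jt_j$, for any set $J$ of indices other than $i$.
\end{lemma}

\begin{proof}
Localize the two admissible tuples. Let $r$ consist of the components of $t$ outside $J\cup\{i\}$. Then
\[
H(c_J)\doteq H(c_J|r)\doteq H(c|r)\le H(c)\doteq H(t)-\sum_{j\ne i}H(t_j).
\]
The new tuple is an invertible linear function of $t$, so (E2) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ks}}

Let $Q_1,\dots,Q_{\tilde n}$ be the projections of a second irreducible admissible representation. We replace the components of $t$ by the $Q_jt$, one at a time.

Suppose that after $r<\tilde n$ steps we have an admissible tuple which is an invertible linear function of $t$, and which consists of $Q_1t,\dots,Q_rt$ and some of the original components. All its components are irreducible. Let $R_1,\dots,R_n$ be its projections. Since $\sum_i\tr(R_iQ_{r+1})=\tr Q_{r+1}>0$, some $R=R_i$ has $\tr(RQ_{r+1})\neq0$.

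This $R$ belongs to an original component. Indeed, the projection belonging to $Q_jt$, $j\le r$, has the same kernel as $Q_j$, and so vanishes on the range of $Q_{r+1}$. By Lemmas~\ref{lem:exchange} and~\ref{lem:null}, replacing $Rt$ by $Q_{r+1}t$ gives another admissible tuple, which is again an invertible linear function of $t$. Moreover,
\[
Q_{r+1}t=Q_{r+1}(Rt+E\bar Rt),\qquad E=(Q_{r+1}|_{RV})^{-1}\,Q_{r+1}|_{\bar RV}.
\]
By Lemma~\ref{lem:partial}, this replacement consists of at most $n-1$ admissible shears, followed by an invertible linear map of one component.

After $\tilde n$ steps, the new components have total dimension $k$, so no original component remains. Hence $\tilde n=n$, and the dimensions match. This proves (a).

Conjugating a shear by a componentwise linear map gives a shear, so all the componentwise maps can be moved to the end of the chain. Conversely, any admissible representation with $n$ components is irreducible, since further splitting would contradict (a). This proves (b).

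By (b), $f$ is strongly identifiable exactly when no shear of $f$ is admissible. A shear is admissible exactly when the pair $(f_i+Bf_j,f_j)$ is. In one direction, drop the other components. In the other, group $f_i$ with $f_j$ and split the group again, using Lemma~\ref{lem:null}. This proves (c). \qed

\section{Piecewise analytic features}\label{app:jac}

An analytic map has locally constant rank outside a closed null set. By the constant rank theorem, we can refine the partition so that, on each cell, the law of $t$ is absolutely continuous with respect to volume on an embedded submanifold with tangent space $\tau$. Such measures are mutually singular when the dimensions differ. Two submanifolds of equal dimension have the same tangent space at almost every common point. So $\tau$ is almost surely a function of $t$, and does not depend on the parametrization. These statements also apply to any linear image $Lt$, whose tangent space is $L\tau$.

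\begin{lemma}\label{lem:tangent}
A piecewise analytic tuple $(t_1,\dots,t_n)$ is admissible if and only if $\tau=\tau_1\oplus\dots\oplus\tau_n$ almost surely. Equivalently, each $P_i$ maps $\tau$ into itself almost surely.
\end{lemma}

\begin{proof}
Refine the partition so that, on each cell, the laws of $t$ and of the $t_i$ are absolutely continuous on submanifolds $M$ and $M_i$, with $M\subset\prod_iM_i$. We always have $\tau\subset\bigoplus_i\tau_i$. If equality holds on the cell, then $M$ is open in $\prod_iM_i$, and the product of the volume measures dominates the law of $t$. Otherwise, $M$ is null for that product, which dominates the product of the marginals. Now apply Lemma~\ref{lem:null}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jac}]
(a) The tangent space of $f_i+Bf_j$ is $\tau_i+B\tau_j$. That of the pair $(f_i+Bf_j,f_j)$ has dimension $\dim\tau_i+\dim\tau_j$. By Lemma~\ref{lem:tangent}, the pair is admissible exactly when $B\tau_j\subset\tau_i$ almost surely. Theorem~\ref{th:ks}(c) gives the claim.

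(b) Since $\cA(\tilde f)=A\cA(f)A^{-1}$, we may take $\tilde f=f$. The algebra contains the $P_i$. If it contains $L$, it contains $P_iLP_j$, which must vanish for $i\ne j$ by (a). So $L$ is block diagonal. The projections onto its primary subspaces are real polynomials in $L$. They are therefore block diagonal and, by Lemma~\ref{lem:tangent}, admissible. By irreducibility, each $V_i$ lies in a single primary subspace. For almost every $s\in\R^n$, the diagonal blocks of $L+\sum_is_iP_i$ have disjoint complex spectra. By Fubini's theorem, the primary subspaces of almost every element of the algebra are exactly the $V_i$.

(c) Let $J(x)$ be the Jacobian of $\tilde f$, and let $r$ be its maximal rank, which is attained almost everywhere. If $L\notin\cA(\tilde f)$, some minor of order $r+1$ of $(J(x),LJ(x))$ is a nonzero analytic function. A fresh sample therefore excludes $L$ almost surely. So each sample lowers the dimension of the solution space, initially $k^2$, until that space equals $\cA(\tilde f)$.
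\end{proof}

\section{Proof of Theorem~\ref{th:stab}}\label{app:stab}

If the theorem fails, there is a sequence of models with $\delta\to0$ for which the conclusion fails with constants $C\to\infty$. We omit the sequence index and pass to subsequences freely. Write $p_l=p(\cdot|y^l)$ and $q_l=q(\cdot|y^l)$. It suffices to show that the error is $O_P(\delta)$ under $p_0$ along a subsequence.

\paragraph{Step 1: approximate weak identifiability}
Let $r_l$ be the density, with respect to $p_l$, of the absolutely continuous part of $q_l$. By Markov's inequality, $p_l(|\sqrt{r_l}-1|>M\delta)\le M^{-2}$. The measures $p_l$ are fixed and equivalent, so $\log r_l=O_P(\delta)$ under $p_0$. Where $r_0>0$,
\[
\log\frac{dq_l}{dq_0}-\log\frac{dp_l}{dp_0}=\log r_l-\log r_0.
\]
The two terms on the left are affine in $\tilde f$ and in $f$, respectively. By the rank condition, there are a $k\times k$ matrix $L$ and a vector $c_0$ such that
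\[
\tilde t:=L\tilde f+c_0=t+O_P(\delta).
\]
The matrix $L$ is eventually invertible. Otherwise $t$ would be a limit in probability of vectors lying in hyperplanes, and would itself lie in one. Let $Q_j=L\tilde P_jL^{-1}$. Then $Q_j\tilde t$ and $\tilde f_j$ are invertible affine functions of each other.

\paragraph{Step 2: the projections converge}
Since $q_0\to p_0$ in total variation, the law of $\tilde t$ under $q_0$ converges weakly to the law of $t$. Kullback--Leibler divergence is jointly lower semicontinuous under weak convergence \citep{posner}, and hence so is total correlation.

Suppose that $\|Q_j\|\to\infty$. Then $Q_j/\|Q_j\|\to N\ne0$ and $\bQ_j/\|Q_j\|\to-N$, so $\TC(Nt,Nt)\le K$. Lemma~\ref{lem:tangent} gives $N\tau=0$ almost surely. Some nonzero linear functional then vanishes almost surely on some $\tau_l$. As $n\geq2$, this contradicts Theorem~\ref{th:jac}(a).

So the $Q_j$ converge to the projections of a splitting of $t$ into $n$ components, with total correlation at most $K$. By Theorem~\ref{th:ks}(a), this splitting is irreducible. By strong identifiability, $Q_i\to P_i$ after relabeling.

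Fix $i$, and put $P=P_i$, $Q=Q_i$, $a=Pt$ and $b=\bP t$. Define $E=(Q|_{PV})^{-1}Q|_{\bP V}$, which tends to zero. The vector $P\tilde t+E\bP\tilde t$ is an invertible affine function of $\tilde f_i$, so it remains to prove that $\|E\|=O(\delta)$. Suppose instead that
\[
\|E\|/\delta\to\infty,\qquad E/\|E\|\to B\ne0.
\]

\paragraph{Step 3: entropy at the scale of the error}
Let $\pi,\alpha,\beta$ be the laws of $t,a,b$, and fix $\varepsilon\in(0,1/2)$. By inner regularity, there is a set $F$ with $\alpha(F)>1-\varepsilon/2$ that is a finite disjoint union of compact subsets of submanifolds, whose tangent spaces on $F$ are given by $\tau_i$. On this set,
\begin{equation}\label{eq:chord}
\dist(a'-a,\tau_i(a))=o(\|a'-a\|)\quad\text{uniformly as }\|a'-a\|\to0.
\end{equation}
There are a constant $M$ and, eventually, events $\Omega$ with $p_0(\Omega)\ge1-\varepsilon$ on which
\[
a\in F,\qquad \|t\|\le M,\qquad \frac{d\pi}{d(\alpha\otimes\beta)}(t)\le M,\qquad\|\tilde t-t\|\le M\delta,\qquad r_0\ge\tfrac12.
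\]
We work under $p_0(\cdot|\Omega)$ and quantize at scale $\delta$ in the coordinates of $V$. Constants may depend on $\varepsilon$, but not on the sequence index.

By Lemma~\ref{lem:null}(iii), $\TC(a,b)$ is bounded. Also, $p_0(\cdot|\Omega)\le4q_0$. For probability measures with $\rho'\le4\rho$, we have
\[
\mathrm{KL}(\rho'\|\nu)\le\log4+4\int\log^+\frac{d\rho}{d\nu}\,d\rho\le\log4+4\,\mathrm{KL}(\rho\|\nu)+4.
\]
So $\TC(Q\tilde t,\bQ\tilde t)$ is bounded as well. By (E1) we may replace $\tilde t$ by $t$ in quantized entropies, which gives $H(Qt)+H(\bQ t)\doteq H(t)$. Since $P+\bQ\to I$, we also have $H(t)\lesssim H(a)+H(\bQ t)$. The vector $c=a+Eb=(Q|_{PV})^{-1}Qt$ therefore satisfies
\[
H(c)\lesssim H(Qt)\lesssim H(a).
\]
Given the exact value of $b$, the entropies of $[c]$ and $[a]$ differ by a bounded amount, and the latter is at least $H(a)-\TC(a,b)$. Hence the mutual information $\TC([c],b)$ between $[c]$ and the unquantized $b$ is bounded.

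\paragraph{Step 4: a limiting shear}
Let $(a',b')$ be a conditionally independent copy of $(a,b)$ given $[c]$. By data processing, $\TC(t,b')\le\TC([c],b')$, which is bounded. The marginal laws of $t$ and $b'$ are at most $2\pi$ and $2\beta$. So the law $\kappa$ of $(t,b')$ has bounded divergence from the \emph{fixed} measure $\pi\otimes\beta$.

By construction, $a'-a=E(b-b')+O(\delta)$. Divide by $\|E\|$ and use \eqref{eq:chord}. This shows that $\kappa$ is carried by the set
\[
Z_\theta=\{(t,b'):\dist(B(b-b'),\tau_i(a))\le\theta\}
\]
for some sequence $\theta\to0$. Now $(\pi\otimes\beta)(Z_\theta\setminus Z_0)\to0$. For every event $Z$,
\[
\kappa(Z)\,\log\frac1{(\pi\otimes\beta)(Z)}\le\mathrm{KL}(\kappa\|\pi\otimes\beta)+\log2.
\]
It follows that $\kappa(Z_0)\to1$.

Let $Y$ be the set of $t$ whose section of $Z_0$ has positive $\beta$-measure. As $\kappa\ll\pi\otimes\beta$, we get $p_0(t\in Y|\Omega)\to1$, and so $\pi(Y)\ge1-\varepsilon$. The set $Y$ does not depend on $\varepsilon$, so $\pi(Y)=1$.

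Fix $a$, and let $\psi$ be $B$ followed by the quotient map modulo $\tau_i(a)$. The condition $(a,b)\in Y$ says that $\psi(b)$ is an atom of the image of $\beta$ under $\psi$. There are countably many atoms, and the differential of a $C^1$ map on a manifold vanishes almost everywhere on each level set. So $\psi$ vanishes on the tangent space of $b$ for $\beta$-almost every $b$ with $(a,b)\in Y$. Since $\pi\ll\alpha\otimes\beta$, we conclude that
\[
B\bigoplus_{j\ne i}\tau_j\subset\tau_i\quad\text{almost surely.}
\]
Some block of $B$ is nonzero, which contradicts Theorem~\ref{th:jac}(a). \qed

\section{Proof of Theorem~\ref{th:scalar}}\label{app:scalar}

\paragraph{Necessity}
Suppose that $T_i$ is a bijection of $\R$ with nonzero derivative almost everywhere. By the area formula, it preserves null sets in both directions. Take $j\ne i$ and a nonzero linear functional $\ell$, and replace $z_i$ by $\tilde z_i=T_i(z_i)+\ell T_j(z_j)$. This is a homeomorphism of $\R^n$, and by Fubini's theorem it preserves null sets in both directions. With $\tilde T_i$ the identity, it gives a second model in the family, whose statistics are a shear of the original ones.

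\paragraph{Sufficiency}
Suppose that no $T_i$ is such a bijection, and consider a second model in the family. Both models give positive representations. By continuity, \eqref{eq:weak} holds everywhere.

Let $Q$ be the projection of one component of the second model. For $z,z'\in\R^n$, let $z\star z'$ be the point whose latents in the second model are those of $z$ in this component and those of $z'$ in the others. This operation is continuous, satisfies $z\star z=z$, and obeys
\begin{equation}\label{eq:star}
T(z\star z')=QT(z)+\bQ T(z').
\end{equation}

Suppose that $B=P_iQP_j\ne0$ for some $i\ne j$. Let $z$ and $z'$ both have $i$-th coordinate $u$, let their $j$-th coordinates be $s$ and $s'$, and set their other coordinates to zero. The $i$-th coordinate $\phi(u,s,s')$ of $z\star z'$ is continuous, and
\begin{equation}\label{eq:lift}
\phi(u,s,s)=u,\qquad T_i(\phi(u,s,s'))=T_i(u)+B\big(T_j(s)-T_j(s')\big).
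\end{equation}

Let $\ell$ be a linear functional with $\ell B\ne0$. The function $\ell BT_j$ is not constant, so there is a point $s_0$ at which it is not locally constant. For $(s,s')$ arbitrarily near $(s_0,s_0)$, the number $\ell B(T_j(s)-T_j(s'))$ then takes both signs. By \eqref{eq:lift}, $\ell T_i$ has no local extremum, and so it is strictly monotonic. Its range is closed under adding and subtracting a fixed nonzero number, and so equals $\R$.

If $k_i\ge2$, choose $u_1<u_2<u_3$ whose images under $T_i$ are affinely independent. The functionals with $\ell T_i(u_2)>\max(\ell T_i(u_1),\ell T_i(u_3))$ form a nonempty open set. One of them has $\ell B\ne0$, which contradicts monotonicity. Hence $k_i=1$, and $T_i$ is a bijection of $\R$.

The function $BT_j$ is locally Lipschitz and not constant. By the area formula, the law of $BT_j(z_j)$ has a nonzero absolutely continuous part. By \eqref{eq:pair}, the group $G_i$ then contains a set of positive Lebesgue measure, so $G_i=\R$ by Steinhaus's theorem. A probability measure whose null sets are invariant under all translations is equivalent to Lebesgue measure. The image of $\{T_i'=0\}$ under $T_i$ is Lebesgue-null, so $z_i$ falls in $\{T_i'=0\}$ with probability zero. Thus $T_i'\neq0$ almost everywhere, contrary to our assumption.

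So $Q$ is block diagonal. Suppose that it splits some $V_i$ nontrivially. By \eqref{eq:star}, $T_i(\R)$ is then the product of the connected sets $QT_i(\R)$ and $\bQ T_i(\R)$, neither of which is a point. Some linear image of this product in $\R^2$ contains a rectangle, which is impossible for a locally Lipschitz curve. Each of the $n$ projections of the second model is therefore a nonempty sum of the $P_i$, and so each equals a single $P_i$. \qed

\end{document}
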